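\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\phi}{\varphi}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\MD}{\mathbf{M}^\Delta}
\newcommand{\ND}{(\mathbf{EMN})^\Delta}
\newcommand{\RD}{\mathbf{R}^\Delta}
\newcommand{\KD}{\mathbf{K}^\Delta}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Decidable contingency logics\\ without decidable monotone companions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan's completeness proofs for monotone and regular contingency logic recover a monotone necessity from noncontingency by means of a function due to Kuhn. This note shows that such a recovery cannot in general be made effective, whichever function is used. Monotone contingency logic has a decidable maximal consistent set at which no monotone canonical function has a computably enumerable value. We also construct two decidable contingency logics, each of which is the contingency fragment of some monotone modal logic, but of no decidable one. The first extends $\KD$ and is determined by finite Kripke frames. The second is a finitely axiomatized extension of regular contingency logic. In all three examples, the oracles that can recover necessity are exactly those of PA degree.
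\end{abstract}

\section{Introduction}

Noncontingency is defined from necessity by $\Delta\phi=\Box\phi\vee\Box\neg\phi$, but there is usually no definition in the other direction~\cite{Cresswell}. Completeness proofs for contingency logic therefore use a substitute for $\Box$. One substitute is the function
\[
\lambda(s)=\{\phi\mid \Delta(\phi\vee\psi)\in s\text{ for all }\psi\}
\]
of Kuhn~\cite{Kuhn}, which simplifies a construction of Humberstone~\cite{Humberstone} and was studied as an infinitary connective by Zolin~\cite{Zolin}. Another is the almost-definability schema of Fan, Wang and van Ditmarsch~\cite{FWD}, which defines $\Box$ in Kripke models once a contingent formula is given.

Fan~\cite{Fan18,Fan19} carried Kuhn's function over to neighborhood semantics, and used it to axiomatize monotone contingency logic $\MD$ and regular contingency logic $\RD$. His note~\cite{Fan18} closes with doubts about two possible improvements. The first is to use almost definability instead of $\lambda$; he observes that the natural candidate is not monotone. The scope of the almost-definability method is still described as unclear by Ding and Yang~\cite{DY}. The second is to go beyond $\KD$, the contingency logic of all Kripke frames.

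We prove a lower bound in each direction. For $\MD$, every monotone canonical function fails to be computably enumerable (c.e.) at one particular decidable state. This excludes all existential schemas at once, with any number of parameters. From $\RD$ upwards that obstacle disappears, but another arises for logics as a whole. Call a monotone modal logic a \emph{companion} of its contingency fragment. Our main results give two decidable contingency logics that have companions, all of which are undecidable. One extends $\KD$ and is determined by finite Kripke frames; the other extends $\RD$ by finitely many axioms. Thus a contingency logic can admit a conservative monotone necessity, and yet lose decidability however that necessity is added. The earlier work known to us concerns the definability of $\Box$, and contains no computability bounds of this kind.

Section~\ref{sec.prel} fixes notation and recalls what we need about $\lambda$. Section~\ref{sec.m} treats canonical functions, and Sections~\ref{sec.k} and~\ref{sec.r} construct the two logics. Section~\ref{sec.refl} shows that all three bounds are optimal. Section~\ref{sec.concl} discusses what remains open.

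\section{Preliminaries}\label{sec.prel}

The language $\mathcal L(\Box)$ is built from $\top$ and denumerably many variables by $\neg$, $\land$ and $\Box$. We put $\Delta\phi=\Box\phi\vee\Box\neg\phi$ and $\nabla\phi=\neg\Delta\phi$. The sublanguage $\mathcal L(\Delta)$ is built with $\Delta$ in place of $\Box$; its subformulas and modal depths are computed with $\Delta$ as primitive. In a neighborhood model $\lr{S,N,V}$, the formula $\Box\phi$ holds at $s$ iff the truth set of $\phi$ belongs to $N(s)$.

A \emph{contingency logic} is a subset of $\mathcal L(\Delta)$ that contains the tautologies and $\Delta p\lra\Delta\neg p$, and is closed under modus ponens, substitution, and the rule $\phi\lra\psi\,/\,\Delta\phi\lra\Delta\psi$. Consider the axioms
\[
\begin{array}{ll}
\Delta\text{M}&\Delta p\to\Delta(p\vee q)\vee\Delta(\neg p\vee r)\\
\Delta\text{C}&\Delta p\land\Delta q\to\Delta(p\land q)\\
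\Delta\text{N}&\Delta\top.
\end{array}
\]
By~\cite{Fan18}, the following contingency logics are sound and complete for the frames indicated.
\[
\begin{array}{|l|l|l|}
\hline
\text{logic}&\text{axioms}&\text{condition on each }N(s)\\
\hline
\MD&\Delta\text{M}&\text{closed under supersets}\\
\ND&\Delta\text{M},\Delta\text{N}&\text{closed under supersets, contains }S\\
\RD&\Delta\text{M},\Delta\text{C}&\text{closed under supersets and binary intersections}\\
\KD&\Delta\text{M},\Delta\text{C},\Delta\text{N}&\text{all three conditions}\\
\hline
\end{array}
\]

\begin{definition}
A \emph{monotone logic} is a subset $\Lambda$ of $\mathcal L(\Box)$ that contains the tautologies and is closed under modus ponens, substitution, and the rule $\phi\to\psi\,/\,\Box\phi\to\Box\psi$. It is a \emph{companion} of $L$ if $\Lambda\cap\mathcal L(\Delta)=L$.
\end{definition}

Regular and normal modal logics are monotone, and every monotone logic admits replacement of provable equivalents.

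A \emph{relational frame} is a triple $\lr{S,Q,R}$, where $Q\subseteq S$, $R\subseteq S\times S$, and $R(s)=\emptyset$ for $s\in Q$. We put $N(s)=\emptyset$ for $s\in Q$, and $N(s)=\{U\mid R(s)\subseteq U\}$ otherwise. States outside $Q$ are \emph{normal}, and a \emph{dead end} is a normal state without successors. Kripke frames are the case $Q=\emptyset$. A \emph{general frame} is a relational frame with a field of \emph{admissible} sets closed under the operation interpreting $\Box$; valuations must take admissible values. The $\mathcal L(\Box)$-formulas valid on a class of general frames form a regular modal logic.

Two facts will be used often. A normal state with at most one successor satisfies every formula $\Delta\psi$. And the truth at $s$ of a formula of depth at most $d$ does not depend on the arrows leaving states at distance at least $d$ from $s$.

For a finite set $\Psi$ of formulas, define
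\[
\Box^-_\Psi\phi=\Delta\phi\land\bigvee_{\psi\in\Psi}\nabla(\phi\land\psi),
\qquad
\Box^+_\Psi\phi=\Delta\phi\land\bigwedge_{\psi\in\Psi}\Delta(\phi\vee\psi).
\]
Part (b) below is a form of the almost-definability schema of~\cite{FWD}.

\begin{lemma}\label{lem.approx}
(a) Every monotone logic contains
\[
\nabla(\phi\land\psi)\to\neg\Box\neg\phi,\qquad
\Box^-_\Psi\phi\to\Box\phi,\qquad
\Box\phi\to\Box^+_\Psi\phi.
\]
(b) If a member of $\Psi$ is contingent at a normal state of a relational model, then $\Box^-_\Psi\phi$, $\Box\phi$ and $\Box^+_\Psi\phi$ have the same truth value there.
\end{lemma}

\begin{proof}
Monotonicity gives $\Box\neg\phi\to\Box\neg(\phi\land\psi)$ and $\Box\phi\to\Box(\phi\vee\psi)$, and (a) follows. For (b), suppose that $\psi\in\Psi$ is contingent and $\Box^+_\Psi\phi$ holds. Then $\phi$ is constant on the successors. It cannot be false there, since $\phi\vee\psi$ would be contingent. So it is true there, $\phi\land\psi$ is contingent, and $\Box^-_\Psi\phi$ holds.
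\end{proof}

\begin{definition}
Let $s$ be a maximal consistent set for a contingency logic $L$. A set $\nu\subseteq\mathcal L(\Delta)$ is a \emph{necessity set} for $s$ if
\begin{itemize}
\item $\phi\in\nu$ and $\phi\to\psi\in L$ imply $\psi\in\nu$;
\item $\Delta\phi\in s$ iff $\phi\in\nu$ or $\neg\phi\in\nu$.
\end{itemize}
\end{definition}

Write $|\phi|$ for the set of maximal consistent sets containing $\phi$. If a canonical neighborhood function $N$ is closed under supersets and satisfies the truth lemma, then $\{\phi\mid |\phi|\in N(s)\}$ is a necessity set for $s$. The next lemma is the core of the completeness proofs in~\cite[Sec.~4]{Fan18} and~\cite[Sec.~4]{Fan19}.

\begin{lemma}[Fan]\label{lem.fan}
If $L\supseteq\MD$, then $\lambda(s)$ is a necessity set for every maximal consistent set $s$. If $L\supseteq\RD$, it is also closed under conjunction.
\end{lemma}

For $L\supseteq\RD$ this yields a relational \emph{canonical model}. Its states are the maximal consistent sets, $V(p)=|p|$, $Q=|\nabla\top|$, and $R(s)=\{t\mid\lambda(s)\subseteq t\}$ for normal $s$. Since $\Delta$M gives $\Delta\phi\to\Delta\top$, a state in $Q$ contains no formula $\Delta\phi$. For normal $s$ we have $\top\in\lambda(s)$, so Lindenbaum's lemma shows that $\phi\in\lambda(s)$ iff $R(s)\subseteq|\phi|$. By induction, an $\mathcal L(\Delta)$-formula is true at $s$ iff it belongs to $s$.

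Finally, number the Turing machines $1,2,\dots$ in a standard way. Let $A$ (respectively $B$) consist of those $n$ such that machine $n$ on input $n$ returns $0$ (respectively $1$). Let $A_t$ and $B_t$ consist of those $n\le t$ for which this happens within $t$ steps. A \emph{separator} is a set that includes $A$ and is disjoint from $B$. By the usual diagonal argument, no separator is decidable.

\section{Monotone systems without $\Delta$C}\label{sec.m}

In the presence of $\Delta$C, the quantifier in Kuhn's function is harmless at any one state.

\begin{proposition}\label{prop.reg}
If $s$ is a decidable maximal consistent set for $L\supseteq\RD$, then $\lambda(s)$ is decidable.
\end{proposition}

\begin{proof}
If $\nabla\top\in s$, then $\lambda(s)$ is empty. If $s$ contains no formula $\nabla\chi$, then $\lambda(s)=\mathcal L(\Delta)$. Otherwise fix $\nabla\chi\in s$. By Lemma~\ref{lem.approx}(b) in the canonical model, $\phi\in\lambda(s)$ iff $\Box^+_{\{\chi\}}\phi\in s$.
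\end{proof}

Without $\Delta$C this fails for $\lambda$ and for every replacement of it.

\begin{theorem}\label{thm.state}
There is a decidable set $s^*$, maximal consistent for both $\MD$ and $\ND$, such that every necessity set for $s^*$ computes a separator and none is c.e.
\end{theorem}

\begin{proof}
List the variables as $p_n$ and $q_{n,t}$, for $n,t\ge1$. If $n\in A\cup B$, take the least $t$ with $n\in A_t\cup B_t$. Put $\epsilon_n=p_n\land q_{n,t}$ if $n\in A$, and $\epsilon_n=\neg p_n\land q_{n,t}$ if $n\in B$.

Let $S$ be the set of all truth assignments, with the natural valuation. Let $\mathcal C$ consist of the truth sets of all $\epsilon_n$ and $\neg\epsilon_n$. These sets are nonempty and proper, and different $\epsilon_n$ share no variables. So $\mathcal C$ is an antichain closed under complements. Give every state the neighborhoods
\[
N=\{U\subseteq S\mid U\text{ is included in no member of }\mathcal C\}.
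\]
This family contains $S$ and is closed under supersets. If neither $U$ nor $S\setminus U$ is in $N$, then $U$ lies between two members of $\mathcal C$, so $U\in\mathcal C$. The converse is clear. Thus the contingent sets are exactly the members of $\mathcal C$.

Let $s^*$ be the $\mathcal L(\Delta)$-theory of the assignment making all variables false. It is maximal consistent by soundness. A propositional formula $\psi$ can be equivalent to $\epsilon_n$ or $\neg\epsilon_n$ only if it contains the variable $q_{n,t}$ of $\epsilon_n$. By inspecting the finitely many $q_{n,t}$ in $\psi$, we can therefore decide whether $\Delta\psi$ is true everywhere or nowhere. Replacing innermost modal subformulas by $\top$ or $\bot$ repeatedly, we decide $s^*$.

Let $\nu$ be a necessity set for $s^*$. As $\Delta p_n\in s^*$, it contains $p_n$ or $\neg p_n$. As $\nabla\epsilon_n\in s^*$, it contains no formula that tautologically implies $\neg\epsilon_n$. Hence $\neg p_n\notin\nu$ for $n\in A$, and $p_n\notin\nu$ for $n\in B$. Given any enumeration of $\nu$, wait until $p_n$ or $\neg p_n$ appears, and accept $n$ if $p_n$ appears first. This computes a separator.
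\end{proof}

The function tested in~\cite[Sec.~6]{Fan18} collects the formulas $\phi$ such that $\nabla\psi\land\Delta\phi\land\Delta(\psi\to\phi)\in s$ for some $\psi$. More generally, take any $\mathcal L(\Delta)$-formula $\delta$ and any parameters $\bar\chi$. The set
\[
\{\phi\mid\delta(\phi,\bar\psi,\bar\chi)\in s^*\text{ for some }\bar\psi\}
\]
is c.e., and so are its closures under provable equivalence and provable implication. None of these is a necessity set. So no schema of this form gives a monotone canonical function for $\MD$ or $\ND$, even after supplementation.

\section{An extension of $\KD$ with finite frames}\label{sec.k}

In a Kripke model, Lemma~\ref{lem.approx} expresses $\Box$ as soon as suitable contingent formulas are available. We shall arrange that these formulas must be very deep in some frames and very numerous in others. The second device sets the number of variables against the chromatic number of a graph, an idea familiar from Hughes~\cite{Hughes}.

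\begin{definition}
For $n\ge1$, $m\ge3$ and $\ell\ge0$, the Kripke frame $F(n,m,\ell)$ is given by the table below. The states $b_i$ are absent when $\ell=0$.
\[
\begin{array}{|l|l|}
\hline
\text{state}&\text{successors}\\
\hline
a_0&a_1,\ f_0,\ f_1\\
a_i\quad(0<i<n)&a_{i+1},\ f_0\\
a_n&\text{all }e_{uv},\text{ and }b_1\text{ if present}\\
e_{uv}\quad(1\le u<v\le m)&g_u,\ g_v\\
g_u\quad(1\le u\le m)&f_0,\ f_1\\
b_i\quad(1\le i<\ell)&b_{i+1},\ f_0\\
b_\ell&f_0,\ f_1\\
f_0,\ f_1&\text{none}\\
\hline
\end{array}
\]
The class $\mathcal K$ consists of the frames $F(n,m,0)$ with $n\in B_m$, and the frames $F(n,m,\ell)$ with $\ell\ge1$ and $n\notin A_\ell$. Let $L_1$ be the set of $\mathcal L(\Delta)$-formulas valid on $\mathcal K$.
\end{definition}

\begin{lemma}\label{lem.small}
If $\phi\in\mathcal L(\Delta)$ has $k$ subformulas and is satisfiable in $\mathcal K$, then it is satisfiable in a member of $\mathcal K$ with $n,m,\ell\le2^{k+2}$.
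\end{lemma}

\begin{proof}
Let $\phi$ be true at $s$ in a model on $F(n,m,\ell)\in\mathcal K$.

Suppose first that $\ell=0$. Then $n\le m$, so we are done if $m\le2^k$. Otherwise two states $g_u,g_v$ agree on the variables of $\phi$. Having the same successors, they agree on all subformulas. So $e_{uv}$ satisfies every subformula $\Delta\psi$. Since $n\in B$, we have $n\notin A$ and $F(n,m,k+1)\in\mathcal K$. Extend the model to this frame, giving $b_1$ the valuation of $e_{uv}$ and the other $b_i$ that of $f_0$. By downward induction, $b_i$ satisfies every formula $\Delta\psi$ of depth at most $k+1-i$. Hence $b_1$ agrees with $e_{uv}$ on the subformulas of $\phi$, and the new arrow from $a_n$ changes none of their truth values.

We may thus assume $\ell\ge1$. We reduce the parameters in turn.

If $s=b_i$, delete $b_1,\dots,b_{i-1}$ and renumber, so that $s=b_1$. If now $\ell>k+1$, replace $\ell$ by $k+1$. Among the retained states this changes only the arrows leaving $b_{k+1}$, which is at distance at least $k$ from $s$. We stay in $\mathcal K$ because $A_\ell$ increases with $\ell$.

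Next, for each pattern of truth values of the subformulas that occurs at some $e_{uv}$, choose one such state. Keep the indices of the chosen states, those of $s$ if it is an $e$- or $g$-state, and further indices if needed to have three. Delete the $e$- and $g$-states involving any other index. Then $a_n$ sees the same patterns as before, and $m\le2^{k+2}$. Membership in $\mathcal K$ does not depend on $m$ when $\ell\ge1$.

Finally, if $n>k+2$, pass to $F(k+2,m,\ell)$. This frame is in $\mathcal K$ because $k+2>\ell$. If $s=a_i$ with $n-i>k$, then the part of the frame explored in $k$ steps from $s$ is also found in the new frame, from $a_0$ if $i=0$ and from $a_1$ if $i>0$. In all other cases the whole subframe generated by $s$ occurs in the new frame. Copy the valuation accordingly.
\end{proof}

Now put
\[
\tau=\nabla(p\land q)\land\nabla(p\land\neg q)\land\nabla p,\qquad
\gamma=\nabla p\vee\nabla q,\qquad
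@_n\chi=\tau\land\nabla^n(\tau\land\chi).
\]
In a Kripke model, $\tau$ says that each of $p\land q$, $p\land\neg q$ and $\neg p$ holds at some successor.

\begin{lemma}\label{lem.at}
Let $n\ge1$. In a model on $F(n',m,\ell)$, the formula $@_n\chi$ holds at $s$ iff $n'=n$, $s=a_0$, $\tau$ holds at $a_0$, and $\tau\land\chi$ holds at $a_n$.
\end{lemma}

\begin{proof}
Only $a_0$ and $a_{n'}$ have three or more successors, so only they can satisfy $\tau$. If $@_n\chi$ holds at $s$, a path of length $n$ leads from the $\tau$-state $s$ to a $(\tau\land\chi)$-state. The frame is acyclic, so this is the unique path from $a_0$ to $a_{n'}$. Conversely, $\tau$ and all formulas $\nabla\psi$ fail at $f_0$. So by induction on $i\le n$, the formula $\nabla^i(\tau\land\chi)$ holds at $a_{n-i}$.
\end{proof}

\begin{lemma}\label{lem.sep1}
For every companion $\Lambda$ of $L_1$, the set $\{n\mid\neg@_n\Box\Box\gamma\in\Lambda\}$ is a separator.
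\end{lemma}

\begin{proof}
By Lemma~\ref{lem.at}, $L_1$ contains $@_n(r\land r')\to@_nr$, where $r,r'$ are new variables. By substitution and replacement,
\[
\chi\to\chi'\in\Lambda\quad\text{implies}\quad @_n\chi\to@_n\chi'\in\Lambda.\tag{$*$}
\]

Suppose that $n\in A_t$. Let $\Psi=\{p,q\}\cup\{\nabla^i\gamma\mid0\le i<t\}$ and $\beta=\Box^+_{\{p\}}\Box^+_\Psi\gamma$. We claim that $\neg@_n\beta\in L_1$. Otherwise, by Lemma~\ref{lem.at}, some model on a frame $F(n,m,\ell)\in\mathcal K$ has $\tau$ at $a_0$ and $\tau\land\beta$ at $a_n$. The definition of $\mathcal K$ gives $1\le\ell<t$. Since $a_0$ has exactly three successors, $f_0$ and $f_1$ differ on $p$ or $q$. So $\gamma$ holds at $b_\ell$, and inductively $\nabla^i\gamma$ holds at $b_{\ell-i}$. In particular, a member of $\Psi$ is contingent at $b_1$. As $\gamma$ fails at $f_0$, Lemma~\ref{lem.approx}(b) makes $\Box^+_\Psi\gamma$ false at $b_1$. As $p$ is contingent at $a_n$, it also makes $\beta$ false at $a_n$, a contradiction. Now $\Box\Box\gamma\to\beta\in\Lambda$ by Lemma~\ref{lem.approx}(a), so $(*)$ gives $\neg@_n\Box\Box\gamma\in\Lambda$.

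Suppose that $n\in B$, and take $m\ge3$ with $n\in B_m$. On $F(n,m,0)$, interpret $p$ and $q$ so that $\tau$ holds at $a_0$ and $a_n$. Let $\Psi=\{r_1,\dots,r_m\}$, where the new variable $r_u$ is true just at $g_u$. Every $g_u$ satisfies $\gamma$, so every $e_{uv}$ satisfies $\Box^-_\Psi\gamma$, and $a_n$ satisfies $\beta'=\Box^-_{\{p\}}\Box^-_\Psi\gamma$. Hence the $\mathcal L(\Delta)$-formula $\neg@_n\beta'$ is not in $L_1$, and so not in $\Lambda$. Since $\beta'\to\Box\Box\gamma\in\Lambda$, it follows from $(*)$ that $\neg@_n\Box\Box\gamma\notin\Lambda$.
\end{proof}

\begin{theorem}\label{thm.k}
$L_1$ is a decidable extension of $\KD$ determined by finite Kripke frames. It has a normal companion, and all its companions are undecidable.
\end{theorem}

\begin{proof}
Membership of $F(n,m,\ell)$ in $\mathcal K$ is decidable, so Lemma~\ref{lem.small} decides $L_1$. The $\mathcal L(\Box)$-logic of $\mathcal K$ is a normal companion. The last claim follows from Lemma~\ref{lem.sep1}.
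\end{proof}

\section{An extension of $\RD$ with finitely many axioms}\label{sec.r}

The logic $L_1$ is defined by its frames. To obtain a finitely axiomatized example, we let the axioms carry out a computation. Every stage of the computation points to the same state $w$, at which nothing is contingent. If the computation halts, the axioms make $w$ a limit of states at which necessity is determined. A companion can then read the outcome at $w$, whereas a contingency formula must follow the whole computation to find it.

Several tools are standard: coding counter machines in modal formulas~\cite{CZ}, marking sorts by variable-free formulas~\cite{KW}, and validating a L\"ob-like axiom on a general frame with a limit point~\cite{vB}. Defining necessity relative to a contingent constant is an idea of Pizzi~\cite{Pizzi}.

By~\cite[Ch.~14]{Minsky}, there is a two-counter machine with halting instructions $0$ and $1$ and initial instruction $2$ which, started on the counters $(2^n,0)$, halts at $0$ if $n\in A$ and at $1$ if $n\in B$. Each instruction $i\ge2$ acts on a counter $k\in\{1,2\}$; call the other counter $k'$. An \emph{increment} adds one and goes to $i'$. A \emph{decrement} subtracts one and goes to $i'$ if the counter is positive, and otherwise goes to $i''$.

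We use a sort $I_i$ for each instruction, and four more sorts $C_1,C_2,D_0,D_1$. List the sorts as $\sigma_1,\dots,\sigma_h$, and define them by
\[
\begin{array}{l}
z=\nabla\top,\qquad \blacklozenge\phi=\neg z\land\nabla z\land\neg\Box^+_{\{z\}}\neg\phi,\\[3pt]
\kappa_0=\Delta z,\qquad \kappa_{i+1}=\blacklozenge\top\land\neg\blacklozenge\neg(z\vee\kappa_i)\quad(0\le i\le h),\\[3pt]
\sigma_i=\blacklozenge\kappa_{h+1}\land\blacklozenge\kappa_i\land\bigwedge_{1\le j\le h,\ j\ne i}\neg\blacklozenge\kappa_j .
\end{array}
\]
In a relational model, $z$ defines $Q$. By Lemma~\ref{lem.approx}(b), $\blacklozenge\phi$ says that there are successors inside and outside $Q$, and that some successor satisfies $\phi$. Call $z,\kappa_0,\dots,\kappa_{h+1},\sigma_1,\dots,\sigma_h$ the \emph{colors}. They are pairwise exclusive: for the $\kappa_i$ this follows by induction, and a sorted state sees two different $\kappa$-colors. Write $o$ for $\kappa_0$, $I$ for $\bigvee_iI_i$, and $\lr\sigma\phi$ for $\blacklozenge(\sigma\land\phi)$. At a sorted state, $\lr\sigma\phi$ says that some $\sigma$-successor satisfies $\phi$.

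Each color depends only on normality and on the earlier colors of successors. Hence any assignment of colors that agrees with these definitions at every state is the true one. We use this principle in three ways. Arrows from a sorted state to sorted states or $o$-states do not affect its color. A normal state without $z$-successors has color $o$. And a new normal state receives the sort $\sigma_i$ by seeing \emph{markers} of colors $z,\kappa_i,\kappa_{h+1}$. Markers can be added to any frame: take a state $m_z\in Q$, a dead end $m_0$, and states $m_{i+1}$ seeing just $m_z$ and $m_i$.

\begin{definition}
The \emph{functional pairs} are $(I,I)$, $(I,o)$, $(I,C_k)$, $(C_k,C_k)$, $(D_j,D_j)$ and $(D_j,o)$. Let $L_2$ be the least contingency logic containing $\RD$ and the formulas below. Here $(\sigma,\sigma')$ ranges over the functional pairs, $j$ over $\{0,1\}$, and $i$ over the nonhalting instructions; Ax4 is for increments and Ax5 for decrements.
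\[
\begin{array}{ll}
\text{Ax1}&\sigma\to\neg(\lr{\sigma'}q\land\lr{\sigma'}\neg q)\\
\text{Ax2}&I\to\lr o\Delta q\\
\text{Ax3}&I_i\to(\lr I\lr oq\lra\lr oq)\land(\lr I\lr{C_{k'}}q\lra\lr{C_{k'}}q)\\
\text{Ax4}&I_i\to\lr I(I_{i'}\land\lr{C_k}\top)\land(\lr I\lr{C_k}\lr{C_k}q\lra\lr{C_k}q)\\
\text{Ax5}&I_i\to(\lr{C_k}\top\to\lr II_{i'})\land(\neg\lr{C_k}\top\to\lr II_{i''})\\
&\qquad{}\land(\lr I\lr{C_k}q\lra\lr{C_k}\lr{C_k}q)\\
\text{Ax6}&I_j\to\neg\lr I\top\land(\lr oq\to\lr{D_j}\lr oq)\\
\text{Ax7}&I_j\land\lr{D_j}q\to\lr{D_j}(q\land\neg\lr{D_j}q)\\
\text{Ax8}&D_j\land\lr{D_j}\top\to(\lr o\Delta q\lra(q\lra\lr{D_j}q))\\
\text{Ax9}&D_j\land\neg\lr{D_j}\top\to\lr o\nabla D_j
\end{array}
\]
\end{definition}

A frame is \emph{functional} if, for each functional pair $(\sigma,\sigma')$, every $\sigma$-state $x$ has at most one $\sigma'$-successor. We denote this successor by $x.\sigma'$. An equation between such terms also counts as true when both sides are undefined. A state $x$ of sort $I_i$, $i\ge2$, \emph{obeys its instruction} if $x'=x.I$ exists, $x'.o=x.o$, $x'.C_{k'}=x.C_{k'}$, and
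\begin{itemize}
\item for an increment: $x'$ has sort $I_{i'}$, $x'.C_k$ exists, and $x'.C_k.C_k=x.C_k$;
\item for a decrement: $x'$ has sort $I_{i'}$ or $I_{i''}$ according as $x.C_k$ exists or not, and $x'.C_k=x.C_k.C_k$.
\end{itemize}
In a functional frame, these conditions make Ax3--Ax5 valid at $x$. Conversely, distinct canonical states differ on some formula. So the canonical model of $L_2$ is functional by Ax1, and its nonhalting $I$-states obey their instructions by Ax3--Ax5.

To decide $L_2$, we introduce finite certificates of consistency. Given $\phi\in\mathcal L(\Delta)$, let $\Sigma$ consist of the subformulas of $\phi$ and of the formulas $\Delta c$, for all colors $c$. Let $d$ be the greatest depth in $\Sigma$. Write $s\equiv t$ if $s$ and $t$ satisfy the same members of $\Sigma$.

\begin{definition}
A \emph{sketch} for $\phi$ is a finite functional relational model with the following properties.
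\begin{enumerate}
\item[(i)] For every $D_j$-state $y$, the state $y.o$ exists. If $y.D_j$ exists, then $R(y.o)=\{y,y.D_j\}$. Otherwise $y.o$ satisfies $\nabla D_j$.
\item[(ii)] The $I$-states are partitioned into \emph{runs} $x_0,\dots,x_e$. For $i<e$, the state $x_i$ is nonhalting, obeys its instruction, and is the only predecessor of $x_{i+1}=x_i.I$. The state $x_e$ has no $I$-successor. The state $x_0.o$ exists, is a dead end, and is different for different runs.
\item[(iii)] If $x_e$ has a halting sort $I_j$, the run is \emph{finished}. Then the set $Y$ of $D_j$-successors of $x_e$ is closed under the partial map $y\mapsto y.D_j$ and contains no cycle of it. Moreover, some $v\in Y$ has a $D_j$-successor and satisfies $v.D_j\equiv v$ and $v.o\equiv x_e.o$.
\item[(iv)] Every unfinished run has $e\ge d$.
\item[(v)] $\phi$ holds at a state which is not a noninitial member of a run.
\end{enumerate}
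\end{definition}

\begin{lemma}\label{lem.sketch}
Every $L_2$-consistent formula has a sketch.
\end{lemma}

\begin{proof}
Each state of the sketch will have a canonical state as its \emph{label}. From its label it inherits its valuation, its membership in $Q$, and its intended color. Begin with a set $T$ containing one canonical state from each $\equiv$-class, each labeled by itself. By default, a state labeled $s$ has, for each $t\in R(s)$, an arrow to the member of $T$ equivalent to $t$. The following clauses add states and override the default for the arrows they mention.

(a) For each $I$-state $s\in T$, follow the canonical sequence $s_0=s$, $s_{i+1}=s_i.I$, until it halts or reaches $s_d$. Call its last term $s_e$. Put $x_0=s$, and add states $x_1,\dots,x_e$ labeled $s_1,\dots,s_e$. Add a dead end $w$ labeled $s.o$. Add one copy of each canonical state of the form $s_i.C_k$, labeled by the original. All these new states are private to $s$. Set $x_i.I=x_{i+1}$ for $i<e$, and give $x_e$ no $I$-successor. Set $x_i.o=w$, and let $x_i.C_k$ be the copy of $s_i.C_k$ whenever the latter exists. If a $C_k$-state $t$ and $t.C_k$ have both been copied, direct the $C_k$-arrow of the first copy to the second.

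(b) Suppose that $s_e$ has a halting sort $I_j$, and let $Z$ be the set of its canonical $D_j$-successors. We choose $u_1,\dots,u_r\in Z$, one from each class meeting $Z$, so that each $u_i.D_j$ is undefined or equivalent to an earlier term. Given the terms chosen so far, let $\theta$ be a Boolean combination of members of $\Sigma$ defining the union of the classes not yet represented. As long as $\theta$ holds somewhere in $Z$, Ax7 for $\theta$ supplies the next term.

By Ax1 and Ax2, the state $s_e.o$ contains every formula $\Delta\psi$. Apply Ax6 to the conjunction of all $\Delta\psi$ with $\psi\in\Sigma$ and the formula defining the class of $s_e.o$. We obtain $u\in Z$ such that $u.o\equiv s_e.o$ and no member of $\Sigma$ is contingent at $u.o$. By Ax9, $u.D_j$ exists, and by Ax8, $u.D_j\equiv u$. Put $u_{r+1}=u$; again $u.D_j$ is equivalent to an earlier term.

Add states $y_1,\dots,y_{r+1}$ labeled $u_1,\dots,u_{r+1}$, and make them the only $D_j$-successors of $x_e$. If $u_i.D_j$ exists, let $y_i.D_j$ be an earlier one of these states whose label is equivalent to it.

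(c) For every $D_j$-state $y$ of the construction that has a $D_j$-successor, let $y.o$ be a new state whose successors are exactly $y$ and $y.D_j$. Its label is $u.o$, where $u$ is the label of $y$; this exists by Ax8 for $\top$.

Compare the labels of the successors of a state with the successors of its label. They represent the same $\equiv$-classes, with three kinds of exception: the last states of unfinished runs, the dead ends $w$, and the states added in (c). States of the first kind lack only an $I$-successor. The others are normal and have no $z$-successor. So the intended colors are the true ones, and the model is functional.

We claim that a state satisfies $\chi\in\Sigma$ iff its label does. At the state $x_i$ of an unfinished run, we claim this only when $\chi$ has depth at most $d-i$. The proof is by induction on $\chi$, and only $\chi=\Delta\psi$ needs attention. At a nonexceptional state we use the induction hypothesis. It applies to all successors, because $x_{i+1}$ is seen only by $x_i$. At the last state of an unfinished run nothing is claimed. At $w$, both the state and its label satisfy $\Delta\psi$. At a state $y.o$ from (c), $\Delta\psi$ holds iff $y$ and $y.D_j$ agree on $\psi$. This happens iff $u$ and $u.D_j$ agree on $\psi$, which by Ax8 means that $\Delta\psi\in u.o$.

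Properties (i), (ii) and (iv) now follow from the construction and Ax9. In particular, every state named in the equations for $s_i$ to obey its instruction, $i<e$, is represented in (a), with the arrows concerned. Property (iii) holds with $v=y_{r+1}$. Some member of $T$ contains $\phi$, which gives (v).
\end{proof}

\begin{lemma}\label{lem.complete}
A formula with a sketch is satisfiable in a general frame validating $L_2$.
\end{lemma}

\begin{proof}
We enlarge the sketch in two stages.

\emph{Inserting limits.} Consider a finished run ending in an $I_j$-state $x$. Let $w=x.o$, and take $v$ as in (iii). Add normal states $v_1,v_2,\dots,v_\infty$, all seen by $x$, and normal states $w_1,w_2,\dots$. Put $v_0=v$, $w_\infty=w$ and $\infty-1=\infty$. For $1\le i\le\infty$, set
\[
R(v_i)=\{v_{i-1},w_i\}\cup\bigl(R(v)\setminus\{v.D_j,v.o\}\bigr),
\qquad
R(w_i)=\{v_i,v_{i-1}\}.
\]
Give $v_i$ the valuation of $v$, and $w_i$ that of $w$. The $v_i$ have sort $D_j$, the $w_i$ have color $o$, and no old color changes.

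A simultaneous induction on formulas in $\Sigma$ shows that old states keep their truth values, that $v_i\equiv v$, and that $w_i\equiv w$. Indeed, the successors of $v_i$ match those of $v$ by (iii). The successors of $w_i$ agree with each other, so it behaves like the former dead end $w$. And the new successors of $x$ agree with its old successor $v$. Do this for each finished run.

\emph{Continuing runs.} Add markers. Continue each unfinished run step by step, adding an $I$-state and, for an increment, a $C_k$-state. Give them their markers and the arrows required for the previous state to obey its instruction. The run may go on forever. If it reaches a halting sort $I_j$, give its last state two new $D_j$-successors $b$ and $v$, with $v.D_j=b$ and $b.D_j$ undefined. Add states $v.o$ and $b.o$ with $R(v.o)=\{v,b\}$ and $R(b.o)=\{b,m_0\}$. Choose the valuation of the new states arbitrarily, and then insert a limit by the definitions above.

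The equivalences in (iii) need not hold for these last limits, but we do not need them. The second stage adds arrows to only two kinds of existing state. Some dead ends $w$ gain a single successor, which affects no $\mathcal L(\Delta)$-formula. The last states of unfinished runs also gain a successor. By (ii) and (iv), they are at distance at least $d$ from the state in (v); the first stage gave no member of a run, other than an initial one, a new predecessor. So $\phi$ remains true there.

Call a set $U$ admissible if, for each inserted limit and all sufficiently large finite $i$,
\[
v_i\in U\iff v_\infty\in U,\qquad w_i\in U\iff w_\infty\in U.
\]
These sets form a field containing the values of the variables. For admissible $U$ and large $i$, we have $R(v_i)\subseteq U$ iff $R(v_\infty)\subseteq U$, and likewise for $w_i$. So the field is closed under $\Box$.

It remains to check the axioms. The frame is functional, so Ax1 is valid. The $o$-successor of each $I$-state has at most one successor, which gives Ax2. All instructions are obeyed, which gives Ax3--Ax5. A halting state $x$ has no $I$-successor, and $v_\infty.o=x.o$, which gives Ax6. Property (i) still holds, also at $v_\infty$, which gives Ax8 and Ax9.

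For Ax7, let an admissible set $U$ contain a $D_j$-successor of an $I_j$-state $x$. By admissibility it contains one different from $v_\infty$. Starting there, iterate $y\mapsto y.D_j$. The sequence stays among the successors of $x$ and terminates. Its last member in $U$ has no $D_j$-successor in $U$, as required.
\end{proof}

The initial configuration for the input $n$ is described by
\[
\iota_n=I_2\land\lr{C_1}^{2^n}\neg\lr{C_1}\top\land\neg\lr{C_2}\top.
\]
This formula is $L_2$-consistent. To see this, take markers and a single $I_2$-state that sees a new dead end and the first of a chain of $2^n$ states of sort $C_1$. Continue this run as in the last proof. The resulting general frame satisfies $\iota_n$. It also validates $L_2$, since (iv) was not used in checking the axioms.

\begin{lemma}\label{lem.sep2}
Let $\alpha_{n,j}$ be $\iota_n\to\neg\lr o\Box\neg D_j$. For every companion $\Lambda$ of $L_2$, the set $\{n\mid\alpha_{n,0}\in\Lambda\}$ is a separator.
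\end{lemma}

\begin{proof}
Suppose that the machine, started on $(2^n,0)$, halts at $j$ after $t$ steps. We first show that $L_2$ contains
\[
\iota_n\land\lr oq\to\lr I^t\lr{D_j}\lr o\eta,
\quad\text{where }\eta=q\land\bigl(\nabla D_j\vee\nabla(D_j\land\lr oq)\bigr).
\]
Let a canonical state $s_0$ satisfy the antecedent, and put $s_{i+1}=s_i.I$. By induction, the sort of $s_i$ is the instruction at time $i$, and the lengths of its $C_1$- and $C_2$-chains are the counters. So $s_t$ has sort $I_j$, and $s_t.o=s_0.o$. By Ax6, and Ax7 for $\lr oq$, some $D_j$-successor $y$ of $s_t$ satisfies $\lr oq\land\neg\lr{D_j}\lr oq$. If $y.D_j$ is undefined, then $y.o$ satisfies $\nabla D_j$ by Ax9. Otherwise $D_j\land\lr oq$ is true at $y$ and false at $y.D_j$, so it is contingent at $y.o$ by Ax8. In both cases $y.o$ satisfies $\eta$.

Now substitute $\Box\neg D_j$ for $q$. By Lemma~\ref{lem.approx}(a), $\Lambda$ refutes the resulting instance of $\eta$. As $\neg\lr I^t\lr{D_j}\lr o\bot\in L_2$, replacement gives $\alpha_{n,j}\in\Lambda$. Thus $\alpha_{n,0}\in\Lambda$ for $n\in A$, and $\alpha_{n,1}\in\Lambda$ for $n\in B$.

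It remains to show that $\Lambda$ never contains both formulas. Since $D_0$ excludes $D_1$, monotonicity gives $\Delta D_0\to\Box\neg D_0\vee\Box\neg D_1$. The operator $\lr o$ distributes over disjunction in $L_2$, hence in $\Lambda$, and so it preserves provable implications. By Ax2, therefore, $\Lambda$ contains
\[
\iota_n\to\lr o\Box\neg D_0\vee\lr o\Box\neg D_1.
\]
If it contained both $\alpha_{n,0}$ and $\alpha_{n,1}$, then $\neg\iota_n$ would belong to $\Lambda\cap\mathcal L(\Delta)=L_2$. But $\iota_n$ is consistent.
\end{proof}

\begin{theorem}\label{thm.r}
$L_2$ is a decidable, finitely axiomatized extension of $\RD$. It has a regular companion, and all its companions are undecidable.
\end{theorem}

\begin{proof}
$L_2$ is c.e., being finitely axiomatized. By Lemmas~\ref{lem.sketch} and~\ref{lem.complete}, $\phi\notin L_2$ iff $\neg\phi$ has a sketch. Being a sketch is a decidable property of finite models over the variables of $\phi$. So the complement of $L_2$ is c.e.\ too. The same lemmas show that the $\mathcal L(\Box)$-logic of the general frames validating $L_2$ is a companion. The last claim follows from Lemma~\ref{lem.sep2}.
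\end{proof}

\section{Reflection: how hard is it to recover necessity?}\label{sec.refl}

Could other decidable examples force necessity to be still more complicated? For instance, could every companion be made to compute the halting problem? We show that this is impossible.

An oracle has \emph{PA degree} if it computes a complete consistent extension of Peano arithmetic. A \emph{$\Pi^0_1$ class} is the set of infinite paths through a decidable binary tree. We use the following classical facts; see~\cite{JS} and~\cite[Chs.~9--10]{Soare}. An oracle has PA degree iff it computes a separator, iff it computes a member of every nonempty $\Pi^0_1$ class. Some oracles of PA degree are low, and so do not compute the halting problem.

\begin{theorem}
Let $Z$ be an oracle.
\begin{enumerate}
\item[(a)] If $Z$ has PA degree, it computes a companion of every decidable contingency logic that has one. It also computes a necessity set for every decidable maximal consistent set of a c.e.\ extension of $\MD$.
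\item[(b)] If $Z$ computes a companion of $L_1$, a companion of $L_2$, or a necessity set for $s^*$, then $Z$ has PA degree.
\end{enumerate}
\end{theorem}

\begin{proof}
For decidable $L$, being a companion of $L$ is the conjunction of a c.e.\ list of conditions, each concerning the membership of finitely many formulas. The companions therefore form a $\Pi^0_1$ class. The same holds for the necessity sets in (a), and their class is nonempty by Lemma~\ref{lem.fan}. This proves (a). Part (b) follows from Theorem~\ref{thm.state} and Lemmas~\ref{lem.sep1} and~\ref{lem.sep2}.
\end{proof}

Kuhn's function itself can cost more than is necessary. In the proof of Theorem~\ref{thm.state}, $p_n\notin\lambda(s^*)$ iff the truth set of $p_n$ is included in a member of $\mathcal C$, and this happens iff $n\in B$. So $\lambda(s^*)$ computes the halting problem, although $s^*$ has a low necessity set.

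\section{Concluding Discussions}\label{sec.concl}

We have shown that a monotone necessity cannot always be computed from noncontingency. For $\MD$ and $\ND$ the failure occurs at a single canonical state. For suitable extensions of $\RD$ and $\KD$ it affects every companion, even though Proposition~\ref{prop.reg} holds at each decidable state. In each case the exact cost is a PA degree.

Monotonicity is essential here. For any contingency logic $L$, consider the $\mathcal L(\Box)$-formulas that become members of $L$ when every $\Box$ is replaced by $\Delta$. They form a modal logic closed under replacement of equivalents. Its contingency fragment is $L$, and it is decidable whenever $L$ is. This reading of $\Box$ is the one behind the simple canonical function that~\cite{Fan18} uses for systems without $\Delta$M. So the two constructions in that note differ in computational strength, and no choice of a monotone canonical function removes the difference.

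Our two logics have complementary properties. We have not given a finite axiomatization of $L_1$. The logic $L_2$ lacks $\Delta$N, and we have proved it complete only for general frames. We leave open whether a finitely axiomatizable extension of $\KD$ determined by finite Kripke frames always has a decidable companion.

\end{document}
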